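# An Exact Condition on the Gains for Averaging Quantized Stochastic Approximations with Strongly Mixing Markov Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $X_{n+1}=X_n+a_nf(X_n,\xi_n)$ when $f$ takes finitely many values and is continuous in $x$ only in probability. No smoothing by the transition function is assumed. The noise is stationary and does not depend on the state, $X_0$ is nonrandom, the iterates are tight, and the gains are monotone and mildly regular. We determine the gains for which the mean ODE describes the limit for every such $f$ and every strongly mixing Markov noise. The condition is that an entropy, which counts the subset sums of consecutive gains, be zero. No mixing rate is needed. The gain $1/n$ rounded to a power of two satisfies the condition, and the ODE limit also holds for small constant gains. The gains $n^{-\gamma}$, $0<\gamma\le1$, violate it. Whenever it is violated, we construct a bounded algorithm in the plane whose ODE has a globally stable point to which the iterates converge with probability zero. Its noise is Feller and exponentially mixing, with a unique invariant measure. We also give a counterexample to a non-Markov theorem in the report of Kushner and Shwartz, and a substitute for quantized dynamics.

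## 1. Introduction

This paper concerns recursions

$$X_{n+1}=X_n+a_nf(X_n,\xi_n),\tag{1.1}$$

where $\{\xi_n\}$ is stationary with marginal law $\mu$ and $f$ is *quantized*, that is, has finitely many values. The question is whether the iterates follow

$$\dot x=\bar f(x),\qquad \bar f(x)=\int f(x,\xi)\,\mu(d\xi).\tag{1.2}$$

For continuous $f$ this is classical [2]. Kushner and Shwartz [1] allow discontinuous $f$ and require no mixing. They assume a Feller transition function with a unique invariant measure, and they assume that finitely many transitions smooth $f$ into a continuous function [1, A2.7]. Their gains need only have bounded variation, tend to zero and have infinite sum. For non-Markov noise they propose one step of smoothing together with $\phi$-mixing [1, Theorems 5 and 8].

Later treatments of discontinuous dynamics retain some form of smoothing or of pathwise regularity. They use a regular solution of the Poisson equation [3], continuity after conditioning on the whole past [4], [6], or geometric ergodicity with a bound on the mean local oscillation of $f$ [5]. The recent non-Markov results [7], [8] concern Lipschitz or linear dynamics. In these works, and in the study of gains in [9], the conditions on $a_n$ concern size and rate of change.

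Here smoothing is replaced by continuity of $x\mapsto f(x,\cdot)$ in $\mu$-probability, a condition on the marginal law alone. The answer then depends on the additive structure of the gains, through the entropy $h$ defined in (2.1). Under the standing assumptions (A2.1) to (A2.3), we prove:

> *The ODE limit holds for all quantized $f$ and all strongly mixing Markov noises if and only if $h=0$.*

For example, $a_n=1/(n+1)$ fails, while the asymptotically equal sequence $a_n=\lceil\sqrt{n+1}\,\rceil^{-2}$ succeeds. We know of no earlier criterion of this kind.

The reason is that the fine digits of $X_n$ can serve as a memory. If $h>0$, this memory can be erased and rewritten at a positive rate. The algorithm can then follow the noise inside sets of very small probability, on which $f$ is free to differ from its usual values. If $h=0$, mixing destroys information faster than it can be recorded. The function $f$ in the counterexample is highly irregular, and the number of its values depends on $h$. State dependent noise is not treated, and we do not decide the case of general strongly mixing non-Markov noise.

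Section 2 contains the limit theorems and Section 3 the converse. Section 4 computes $h$ for common gains, shows that [1, Theorem 8] is false as stated, and shows that mixing cannot be dropped. All numbered references to [1] are to the 1982 report.

## 2. Limit Theorems Without Smoothing

Put $t_n=\sum_{j<n}a_j$ and $N_n=\lceil 1/a_n\rceil$. The set of integers $W_n=[n,n+N_n)$ is called a *window*. Let $x^0(\cdot)$ be the piecewise linear function with value $X_n$ at $t_n$, and put $x^n(t)=x^0(t_n+t)$. We say that *the ODE limit holds* if $\{x^n(\cdot)\}$ is tight and every weak limit solves (1.2) w.p.1.

**Assumptions.**

**A2.1.** The $a_n$ are positive and nonincreasing, $a_n\log n\to0$, and $N_{n+N_n}\le CN_n$ for a constant $C\geq1$.

**A2.2.** $\{\xi_n,\ n\in\mathbb Z\}$ is stationary and ergodic, with values in a Polish space $S$ and marginal law $\mu$. The point $X_0\in\mathbb R^r$ is nonrandom and $\{X_n\}$ is tight.

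**A2.3.** $f$ is Borel and takes $M<\infty$ values. For each $x$, $\mu\{f(y,\cdot)\ne f(x,\cdot)\}\to0$ as $y\to x$.

One of the following will also be used.

**A2.4a.** The noise is absolutely regular. That is, $\beta(k)\to0$, where $\beta(k)$ is the total variation distance between the joint law of $(\xi_j)_{j\le0}$ and $(\xi_j)_{j\ge k}$ and the product of their laws.

**A2.4b.** The noise is a Markov chain and is strongly mixing:
$$\alpha(k)=\sup_{A,B}|P\{\xi_0\in A,\ \xi_k\in B\}-\mu(A)\mu(B)|\to0.$$

**Remarks on the assumptions.** By (A2.1), $1/(CN_n)\le a_j\le a_n$ on $W_n$. Hence the gains in a window have sum between $1/C$ and $1+a_n$. The factor $\log n$ is used only for the counterexamples. By (A2.3), $\bar f$ is continuous. The $\phi$-mixing condition [1, A3.5] implies (A2.4a). Condition (A2.4b) allows the $k$-step transition laws to be singular with respect to $\mu$ for all $k$. Functions of such chains are covered by absorbing the function into $f$.

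**The entropy of the gains.** For a finite set $B$ of indices, let
$$\sigma(B)=\#\Big\{\sum_{j\in A}a_j:\ A\subset B\Big\}.$$
An *$\ell$-block* is a set of integers $[i\ell,(i+1)\ell)$. Put $\eta_\ell(j)=\ell^{-1}\log\sigma(B)$, where $B$ is the $\ell$-block containing $j$. Define

$$h_\ell=\limsup_n\frac1{N_n}\sum_{j\in W_n}\eta_\ell(j),\qquad h=\inf_\ell h_\ell.\tag{2.1}$$

We have $0\le\eta_\ell\le\log2$. Since $\sigma$ is submultiplicative on disjoint unions, $h_{k\ell}\le h_\ell$.

The first lemma reduces averaging to the statement that the algorithm seldom places the noise in a small set.

**Lemma 1.** *Assume (A2.1) to (A2.3). Suppose that*

$$\lim_{\varepsilon\to0}\ \sup_U\ \limsup_n\frac1{N_n}\sum_{j\in W_n}P\{\xi_j\in U_{X_j}\}=0,\tag{2.2}$$

*where the supremum is over all families of Borel sets $U_x\subset S$ with $\mu(U_x)\le\varepsilon$. Then the ODE limit holds.*

**Proof.** Each $X_j$ has finitely many values, so no measurability in $x$ is needed in (2.2). Let $|f|\le K_0$. The $x^n(\cdot)$ are uniformly Lipschitz with tight initial values, and so are tight. A time interval of length $T$ is covered by at most $CT+1$ consecutive windows. Since $\bar f$ is continuous, it suffices to show that

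$$R_n:=E\max_{i\in W_n}\Big|\sum_{j=n}^i a_j[f(X_j,\xi_j)-\bar f(X_j)]\Big|\to0.$$

Given $\varepsilon'>0$, choose a compact $H$ which, for each $n$, contains all $X_j$, $j\in W_n$, with probability at least $1-\varepsilon'$. By (A2.3) and compactness,
$$\omega(\delta):=\sup\{\mu\{f(x,\cdot)\ne f(y,\cdot)\}:\ x,y\in H,\ |x-y|\le\delta\}\to0\quad\text{as }\delta\to0.$$
Let $H_\delta$ be a maximal $\delta$-separated subset of $H$. For $x\in H$, let $U_x$ be the union of the sets $\{f(x,\cdot)\ne f(y,\cdot)\}$ over $y\in H_\delta$ with $|y-x|\le2\delta$. For $x\notin H$ let $U_x$ be empty. Then $\mu(U_x)\le5^r\omega(2\delta)$.

Fix $k$ and cut $W_n$ into intervals of $k$ steps. Suppose that $n$ is large and the iterates stay in $H$. In each interval they are then all within $2\delta$ of one point $y\in H_\delta$. Replace them by $y$, and replace the gains in the interval by the first one. By monotonicity, the change of gains costs at most $2K_0ka_n$ in total. An incomplete interval costs no more. Since $a_nN_n\to1$,

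$$\begin{aligned}\limsup_nR_n\le{}&2K_0\Big[\varepsilon'+\omega(2\delta)+\limsup_n\frac1{N_n}\sum_{j\in W_n}P\{\xi_j\in U_{X_j}\}\Big]\\&+\sum_{y\in H_\delta}E\Big|\frac1k\sum_{j=0}^{k-1}f(y,\xi_j)-\bar f(y)\Big|.\end{aligned}$$

Let $k\to\infty$ and use the ergodic theorem. Then let $\delta\to0$ and $\varepsilon'\to0$. Q.E.D.

**Theorem 2.** *Under (A2.1) to (A2.3) and (A2.4a), the ODE limit holds, whatever the value of $h$.*

**Proof.** Given $X_{j-k}$, there are at most $M^k$ possible values of $X_j$. Thus $U_{X_j}$ lies in a set of measure at most $M^k\varepsilon$ which is determined by $X_{j-k}$. Hence $P\{\xi_j\in U_{X_j}\}\le\beta(k)+M^k\varepsilon$, which gives (2.2). Q.E.D.

Under (A2.4b) it can happen that $\beta(k)=1$ for all $k$. We use instead a spectral gap off a small set, obtained from Grothendieck's theorem in the following form [10, Theorem 2.1]. If $Q$ is a bounded real bilinear form on $C[0,1]\times C[0,1]$, there are probability measures $\nu_1,\nu_2$ on $[0,1]$ with
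$$|Q(F,G)|\le2\|Q\|\,\|F\|_{L^2(\nu_1)}\|G\|_{L^2(\nu_2)}.$$
The use of Grothendieck's inequality for mixing sequences goes back to [11].

**Lemma 3.** *If $\tau>0$ and $\alpha(k)\le\tau^2$, there is a Borel set $S_0$ with $\mu(S_0)\ge1-2\tau$ such that*
$$|\operatorname{Cov}(F(\xi_0),G(\xi_k))|\le8\tau\|F\|_{L^2(\mu)}\|G\|_{L^2(\mu)}$$
*whenever $F,G\in L^2(\mu)$ vanish off $S_0$.*

**Proof.** Identify $S$ with a Borel subset of $[0,1]$. The covariance form has norm at most $4\alpha(k)\le 4\tau^2$. Apply Grothendieck's theorem. The resulting bound extends to bounded Borel functions by approximation in $L^2(\mu+\nu_1+\nu_2)$.

To obtain $S_0$, remove a $\mu$-null set carrying the singular parts of $\nu_1,\nu_2$, and the two sets on which their densities exceed $1/\tau$. Then $\mu(S_0)\ge1-2\tau$, and $\nu_i\le\mu/\tau$ on $S_0$. This gives the assertion for bounded $F,G$, and truncation gives the rest. Q.E.D.

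**Theorem 4.** *Assume (A2.1) to (A2.3) and (A2.4b). If $h=0$, the ODE limit holds.*

**Proof.** We verify (2.2). Fix $0<\tau\le1/2000$, take $k$ and $S_0$ as in Lemma 3, and put
$$K=\tau^{-2},\qquad c=1/(Mk).$$
Fix $0<\zeta\le c/(4C)$ and a multiple $\ell$ of $k$ with $h_\ell<\zeta$.

*Step 1. Staying in prescribed small sets.* Call a transition $(\xi_u,\xi_{u+k})$ *good* if both its ends are in $S_0$. Let $A_1,\dots,A_d$ have measure at most $1/K$. We claim that

$$P\{\xi_{ik}\in A_i\text{ for }1\le i\le d,\text{ and at least }d/2\text{ of the }d\text{ transitions are good}\}\le e^{-2d}\mu(A_d)^{1/2}.\tag{2.3}$$

This is a variant of the expander walk estimate of [12]. Let $T$ be the transition operator. By Lemma 3, $1_{S_0}T^k1_{S_0\cap A_i}$ has norm at most $K^{-1/2}+8\tau=9\tau$ on $L^2(\mu)$. The operator $T^k1_{A_i}$ has norm at most 1.

Specify a set of at least $d/2$ transitions which are required to be good. The corresponding probability is the integral of a product of $d$ such operators applied to $1_{A_d}$. It is at most $(9\tau)^{d/2}\mu(A_d)^{1/2}$. There are at most $2^d$ specifications, and $36\tau\le e^{-4}$. This proves (2.3).

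*Step 2. Regular times.* Call a multiple $t$ of $\ell$ *regular* if

$$\sum_{s\le j<t}\eta_\ell(j)\le c(t-s)\quad\text{for all multiples }s\text{ of }\ell\text{ in }[0,t).\tag{2.4}$$

Choose $n_0$ such that the mean of $\eta_\ell$ on $W_i$ is at most $\zeta$ for all $i\ge n_0$. Let $0\le s<t\le n+N_n$, and cover $[\max(s,n_0),t)$ by consecutive windows. The last has length at most $CN_n$. Hence, for large $n$,

$$\sum_{s\le j<t}\eta_\ell(j)\le n_0+\zeta(t-s+CN_n)\le\zeta(t-s)+2\zeta CN_n.\tag{2.5}$$

It follows that an interval which violates (2.4), with $t\in W_n$, has length less than $N_n$. All these intervals lie in $[(n-N_n)^+,n+N_n)$. By (2.5), the sum of $\eta_\ell$ there is at most $4\zeta CN_n$.

Starting from the right, select disjoint violating intervals $[s,t)$ such that the sets $(s,t]$ cover the irregular times in $W_n$. Their total length is at most $4\zeta CN_n/c$. Thus the $\ell$-blocks which begin at irregular times occupy a fraction at most $4\zeta C/c+o(1)$ of $W_n$.

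*Step 3. The information held at a regular time.* Put
$$Y_u=(X_0,X_\ell,X_{2\ell},\dots,X_{\ell\lfloor u/\ell\rfloor}).$$
This is a finitely valued function of the noise before time $u$. Let $\phi_u(y,\cdot)$ be the $\mu$-density of $\xi_u$ given $Y_u=y$, and put $L_u=\phi_u(Y_u,\xi_u)$. Then $L_0=1$. By the Markov property, for every $b>0$ and every event $\Omega'$ determined by $(\xi_j)_{j\ge u}$,

$$P\{Y_u=y,\ L_u\le b,\ \Omega'\}\le b\,P\{Y_u=y\}\,P(\Omega').\tag{2.6}$$

Fix a regular $t$ and $\Lambda\ge K$. Let $\Omega_t$ be the event that, for every $d\geq1$, at least half of the $d$ consecutive $k$-step transitions ending at time $t$ are good. A transition is bad with probability at most $4\tau$. By the maximal ergodic inequality, $P(\Omega_t)\ge1-8\tau$.

On $\{L_t>\Lambda\}$, let $s=t-dk$ be the last multiple of $k$ before $t$ at which $L_s\le K$. Fix $d$ and a value of $Y_t$, with initial segments $y_u$. At the times $u=s+k,\dots,t$, the noise lies in the sets $\{\phi_u(y_u,\cdot)>K\}$, which have measure at most $1/K$. At time $t$ it lies in $\{\phi_t(y_t,\cdot)>\Lambda\}$, which has measure at most $1/\Lambda$. By (2.3) and (2.6), the part of $\Omega_t\cap\{L_t>\Lambda\}$ with this $d$ and this value of $Y_t$ has probability at most
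$$K\,P\{Y_s=y_s\}\,e^{-2d}\Lambda^{-1/2}.$$

The increment of $X$ over a block $B$ is determined by $M$ subset sums, so it has at most $\sigma(B)^M$ values. By (2.4), each $y_s$ therefore has at most
$$\exp\{Mc(t-s+\ell)\}=e^{d+\ell/k}$$
extensions $y_t$. Summing over $y_t$ and $d\ge1$ gives

$$P\{L_t>\Lambda\}\le8\tau+Ke^{\ell/k}\Lambda^{-1/2}.\tag{2.7}$$

*Step 4. Conclusion.* For $t\le j<t+\ell$, the set $U_{X_j}$ lies in a set of measure at most $M^\ell\varepsilon$ determined by $X_t$. By (2.6),
$$P\{\xi_j\in U_{X_j}\}\le P\{L_t>\Lambda\}+\Lambda M^\ell\varepsilon.$$
Hence the $\limsup$ in (2.2) is at most
$$8\tau+4\zeta CMk+Ke^{\ell/k}\Lambda^{-1/2}+\Lambda M^\ell\varepsilon.$$
Let $\varepsilon\to0$, $\Lambda\to\infty$, $\zeta\to0$ and $\tau\to0$, in that order. Q.E.D.

**Corollary 5.** *Assume (A2.3), and let the stationary noise satisfy (A2.4a) or (A2.4b). Let $a_n\equiv a$ and fix $X_0$. As $a\to0$, the interpolated processes are tight and every weak limit solves (1.2) w.p.1.*

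**Proof.** Repeat the proofs with $[0,T/a)$ in place of $W_n$. The iterates there lie in a fixed compact set. Since $\sigma(B)=\ell+1$ for every $\ell$-block, all multiples of $\ell$ are regular once $\log(\ell+1)\le c\ell$. Step 2 is then unnecessary, and the other bounds do not depend on $a$. Q.E.D.

## 3. The Case of Positive Entropy

Throughout this section (A2.1) is assumed. The noise will be $\xi_n=(w_n,u_n^1,u_n^2,u_n^3)$. Here $\{w_n\}$ is stationary with marginal law $\lambda$, and the $u_n^i$ are independent uniform variables on $[0,1]$, independent of $\{w_n\}$.

**The noise.** On the torus $\mathbb T^2$ with Lebesgue measure $\lambda$, let

$$w_{n+1}=A_{n+1}w_n+\sqrt2\,b_{n+1}.\tag{3.1}$$

The pairs $(A_n,b_n)$ are independent and uniform over the eight choices
$$A\in\left\{\begin{pmatrix}1&1\\0&1\end{pmatrix},\begin{pmatrix}1&0\\1&1\end{pmatrix}\right\},\qquad b\in\{0,1\}^2.$$
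These shears are familiar from the expanders of Margulis and of Gabber and Galil [13].

**Lemma 6.** *The chain (3.1) is Feller, and $\lambda$ is its only invariant measure. The norm $\rho(n)$ of its $n$-step operator on the mean zero functions in $L^2(\lambda)$ decays exponentially. There is a constant $C'$ such that, for any set $A$ of positive measure and any $d$ distinct times,*

$$P\{w_j\notin A\text{ at all these times}\}\le \frac{C'}{d\,\lambda(A)}.\tag{3.2}$$

**Proof.** The eight maps are homeomorphisms which preserve $\lambda$. The transition operator sends the character with index $k\in\mathbb Z^2$ to $\chi(k)$ times the average of the characters with indices $(k_1+k_2,k_2)$ and $(k_1,k_1+k_2)$, where
$$|\chi(k)|=|\cos(\pi\sqrt2k_1)\cos(\pi\sqrt2k_2)|.$$

On the nonzero indices, its matrix is block triangular for the three sets $k_1k_2<0$, $k_1k_2=0$ and $k_1k_2>0$. For an index in either of the first two sets, at most one of its two images stays in that set. An index in the third set has at most one preimage in that set. So each diagonal block has absolute sums at most $1/2$ in one direction and at most 1 in the other. By Schur's test its norm is at most $2^{-1/2}$. The spectral radius is therefore at most $2^{-1/2}$. Chebyshev's inequality gives (3.2) with $C'=1+2\sum_{n\ge1}\rho(n)$.

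Let $\nu$ be invariant and $k\ne0$. Then $|\hat\nu(k)|\le E\prod_{j\geq 0}|\chi(k^{(j)})|$, where $k^{(j)}$ is obtained from $k$ by $j$ independent random shears. The product is zero unless $\sqrt2k^{(j)}\to0$ modulo $\mathbb Z^2$. In that case the representatives $y^{(j)}\in[-\frac12,\frac12)^2$ are nonzero, tend to zero, and are eventually transformed by the shears without reduction modulo $\mathbb Z^2$.

For every $y$, at least one of the two shears sends $y$ into the cone $\{y_1y_2\ge0\}$. W.p.1 such a shear is chosen infinitely often. Both shears preserve this cone and do not decrease length on it. So $y^{(j)}\to0$ has probability zero, and $\hat\nu(k)=0$. Q.E.D.

**Rules.** It is convenient to work first with a time dependent recursion. A *rule* is a sequence of functions $\kappa_j(z,w)\in\{0,1\}^s$, defined for $z\in\mathbb R^s$ and Borel in $w$, such that

$$\varepsilon_j:=\sup_z\lambda\{\kappa_j(z,\cdot)\ne0\}\to0.\tag{3.3}$$

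It drives the recursion $Z_{j+1}=Z_j+a_j\kappa_j(Z_j,w_j)$. Call the rule *effective* if there are $c_0>0$ and $n_k\to\infty$ with the following property. W.p.1, for all large $k$ and every starting value $Z_{n_k}=\sum_{j<n_k}a_jb_j$ with $b_j\in\{0,1\}^s$,

$$\sum_{j\in W_{n_k}}a_j\,1\{\kappa_j(Z_j,w_j)\ne0\}\ge c_0.\tag{3.4}$$

**Lemma 7.** *Let $\{w_n\}$ be any stationary process which admits an effective rule. Then there is an $f$ satisfying (A2.3), with $r=2$, such that for $X_0=0$:*

*(i) the iterates lie in a fixed compact set;*

*(ii) (1.2) has a globally asymptotically stable point $x^*$, and $\bar f(x)=x^*-x$ near $x^*$;*

*(iii) $P\{X_n\to x^*\}=0$, and some weak limit of $\{x^n(\cdot)\}$ violates (1.2) w.p.1.*

**Proof.** Choose $p\in(\frac13,\frac12)$ and $\theta\in(0,\infty)^s$ with $\sum\theta_i\le\frac14$, so that $1,p,\theta_1,\dots,\theta_s$ are linearly independent over the countable field generated by the gains. Put $x^*=(p,p)$. For a function $g(x,\xi)\in\{0,1\}^s$ to be chosen, put $\bar g(x)=\int\theta\cdot g(x,\xi)\,\mu(d\xi)$ and

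$$\begin{aligned}f^1(x,\xi)&=p-1\{u^1\le x^1\},\\ f^2(x,\xi)&=p-1\{u^2\le x^2+\bar g(x)\}+\theta\cdot g(x,\xi).\end{aligned}\tag{3.5}$$

Each $f^i$ is negative for $x^i\ge1$ and positive for $x^i<-\frac14$. This gives (i). We have $\bar f(x)=x^*-x$ on $[0,\frac34]^2$. Everywhere, $\bar f^i(x)$ has the sign of $p-x^i$ and has modulus at least $\min(|p-x^i|,\frac14)$. This gives (ii).

For bounded martingale differences $\Delta_j$, Azuma's inequality and $a_n\log n\to0$ imply

$$\max_{i\in W_n}\Big|\sum_{j=n}^ia_j\Delta_j\Big|\to0\quad\text{w.p.1}.\tag{3.6}$$

The first coordinate is a Robbins–Monro process which does not involve $g$. By (3.6) and the Kushner–Clark theorem [2, Theorem 2.3.1], $X_n^1\to p$ w.p.1.

Put $Z_n=\sum_{j<n}a_jg(X_j,\xi_j)$. Then
$$X_n=(pt_n-y^1,\ pt_n-y^2+\theta\cdot Z_n),$$
where $y^1,y^2$ and the coordinates of $Z_n$ are subset sums of $a_0,\dots,a_{n-1}$. Let $\mathcal R_n$ be the finite set of all points of this form. It does not depend on $g$. By linear independence, the first coordinate of $x\in\mathcal R_n$ determines $n$, and the second determines the value $z(x)$ of $Z_n$.

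List the points of the sets $\mathcal R_n$ with $t_n>1$ as $x_1,x_2,\dots$, with $x_i\in\mathcal R_{n(i)}$ and $n(i)$ nondecreasing. We have $x_i^1\ne p$, and $X_n^1\ne x_i^1$ for $n\ne n(i)$. Since $X_n^1\to p$, we can choose $0<r_i<|x_i^1-p|$ with

$$P\{|X_n^1-x_i^1|\le r_i\text{ for some }n\ne n(i)\}\le2^{-i}.\tag{3.7}$$

Take $r_i$ also smaller than the distance from $x_i$ to the other points of $\mathcal R_{n(i)}$.

Now go through the list. Discard $x_i$ if it lies in a ball already selected. Otherwise select the closed ball $O_i$ with center $x_i$ and radius $r_i$, after decreasing $r_i$ so that $O_i$ misses the earlier balls. Define
$$g(x,\xi)=\kappa_{n(i)}(z(x_i),w)\,1\{u^3<1-|x-x_i|/r_i\}\quad\text{for }x\in O_i,$$
and $g=0$ outside the selected balls.

The contribution of each ball is continuous in probability on $\mathbb R^2$. At any $x$ it is nonzero with probability at most $\varepsilon_{n(i)}$, which tends to zero. Since the balls are disjoint, $g$ is a uniform limit, in probability, of finite sums of these contributions. Hence $g$ is continuous in probability, $\bar g$ is continuous, and (A2.3) holds.

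By (3.7) and the Borel–Cantelli lemma, w.p.1 only finitely many balls $O_i$ are visited at a time other than $n(i)$. Each is visited finitely often, because $X_n^1\to p$. Thus, for all large $n$, $X_n$ is the center of a selected ball. For these $n$, w.p.1,
$$g(X_n,\xi_n)=\kappa_n(Z_n,w_n),\qquad \bar g(X_n)\le\varepsilon_n.$$

By (3.5), $f^2(X_j,\xi_j)-\bar f^2(X_j)$ is a bounded martingale difference plus $\theta\cdot g(X_j,\xi_j)-\bar g(X_j)$. So (3.4) and (3.6) give

$$\liminf_k\Big[X^2_{n_k+N_{n_k}}-X^2_{n_k}-\sum_{j\in W_{n_k}}a_j\bar f^2(X_j)\Big]\ge c_0\min_i\theta_i>0\quad\text{w.p.1}.\tag{3.8}$$

This excludes $X_n\to x^*$. Finally, take a subsequence on which $x^{n_k}(\cdot)$ converges weakly and $\sum_{j\in W_{n_k}}a_j$ converges to some $T$. By (3.8), the limit violates the integrated form of (1.2) on $[0,T]$ w.p.1. Q.E.D.

Call a set $D$ of indices *dissociated* if $\sigma(D)=2^{|D|}$. The next lemma uses the usual standard monomial argument.

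**Lemma 8.** *If $|B|=\ell$ and the largest dissociated subset of $B$ has $d$ elements, then $\sigma(B)\le(e\ell/d)^{2d}$.*

**Proof.** Order the vectors $v\in\{0,1,2,\dots\}^B$ first by $\sum v_j$ and then lexicographically. This is a well ordering compatible with addition. Call $v$ minimal if it is the first vector with its value of $\sum v_ja_j$.

If $v$ is minimal and $0\le v'\le v$ coordinatewise, then $v'$ is minimal. Otherwise, replacing $v'$ inside $v$ would give an earlier vector with the same value. Distinct minimal vectors have distinct values, so the support of a minimal vector is dissociated.

Each subset sum is the value of a minimal vector with $\sum v_j\le\ell$. There are $\binom\ell i^2$ vectors with this bound and with support of size $i$. Hence $\sigma(B)\le\sum_{i\le d}\binom\ell i^2\le(e\ell/d)^{2d}$. Q.E.D.

**Theorem 9.** *Assume (A2.1) and $h>0$. For the noise built from (3.1), there is an $f$ such that (A2.2), (A2.3), (A2.4b) and conclusions (i) to (iii) of Lemma 7 hold. All hypotheses of [1, Theorem 1] hold except the smoothing condition [1, A2.7].*

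*Consequently, under (A2.1), the ODE limit holds for every system satisfying (A2.2), (A2.3) and (A2.4b) if and only if $h=0$.*

**Proof.** By Lemma 6, the noise is strongly mixing and Feller on a compact space, with a unique invariant measure. By Lemma 7 and Theorem 4, it remains only to construct an effective rule.

The variable $Z$ will consist of two *registers*, each in $\mathbb R^m$. One records the position of the noise, by the subdivision method of control over finite rate channels [14]. Meanwhile the other is prepared for reuse, in the spirit of rewriting codes [15].

*Step 1. Choice of blocks.* For every $\ell$, there are infinitely many windows on which the mean of $\eta_\ell$ exceeds $h/2$. On such a window, $\eta_\ell\ge h/4$ at a fraction at least $h/4$ of the indices. By Lemma 8 there is a $\delta>0$, depending only on $h$, with the following property. For all large $\ell$, with $q=\lceil\delta\ell\rceil$, infinitely many windows $W_n$ contain at least $\delta N_n/\ell$ $\ell$-blocks which have a dissociated subset
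$$D=\{j_1<\dots<j_{4q}\}.$$
Fix such a $D$ in each of these blocks, and put $D'=\{j_{2q+1},\dots,j_{4q}\}$.

Fix an integer $m$, independent of $\ell$, with

$$m\ge8^{1/\delta},\qquad4^m\ge2(m+1)^{33}.\tag{3.9}$$

Then $8^\ell\le m^q$. Put $\varepsilon=q^{-1/2}$ and $J=2m^{2q}$.

For the moment fix a large $\ell$ and one such window. Divide its selected blocks into consecutive groups of $2J$, ignoring any remainder. We take $n$ so large that there are at least $\delta N_n/(4J\ell)$ groups. In each group, call the first $J$ blocks *preparatory* and the last $J$ *working*. The rule is zero wherever it is not specified below.

*Step 2. A code for one group.* Let $e_1,\dots,e_m$ be the unit vectors. For each block define subsets of $\mathbb R^m$ by

$$\mathcal M=\Big\{\sum_{j\in D}a_jb_j:\ b_j\in\{0,e_1,\dots,e_m\}\Big\},\qquad\mathcal E=\Big\{\sum_{j\in D'}a_jb_j:\ b_j\in\{0,1\}^m\Big\}.$$

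Since $D$ is dissociated, each of these sums determines its $b_j$. In particular $|\mathcal E|=4^{mq}$. Let $\Gamma$ be the union of the sets $\mathcal M-\mathcal M$ over the working blocks of the group. It is symmetric, contains 0, and has at most $J(m+1)^{8q}\le(m+1)^{11q}$ elements. Let
$$\mathcal Z=\Big\{\sum_{j<n+N_n}a_jb_j:\ b_j\in\{0,1\}^m\Big\}.$$
This finite set contains every value a register can have during the window.

For large $q$, there is a set $\mathcal C\subset\mathbb R^m$ such that

(a) distinct points of $\mathcal C$ do not differ by an element of $\Gamma$;

(b) $z+\mathcal E$ meets $\mathcal C$ for every $z\in\mathcal Z$ and every block of the group.

To prove this we adapt the argument of Erdős and Lovász [16] for colouring translates. Their local lemma implies that finitely many events can all be avoided if each has probability at most $p_0$, each is independent of the family of all but at most $d_0$ of the others, and $4p_0(d_0+1)\le1$.

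Give the finitely many points involved independent uniform marks. Put a point $y$ of one of the sets $\mathcal Z+\mathcal E$ in $\mathcal C$ if its mark is strictly the smallest in $y+\Gamma$. Then (a) holds. Each $z+\mathcal E$ contains at least $|\mathcal E|/|\Gamma|^2$ points $y$ for which the sets $y+\Gamma$ are disjoint. These points belong to $\mathcal C$ independently, each with probability $1/|\Gamma|$. By (3.9), (b) fails for a given $z$ and block with probability at most
$$\exp(-|\mathcal E|/|\Gamma|^3)\le\exp(-2^q).$$
This event depends only on the marks in $z+\mathcal E+\Gamma$. It shares marks with at most $2J|\mathcal E|^2|\Gamma|^2$ such events, a number at most exponential in $q$. The local lemma applies for large $q$, whatever the size of $\mathcal Z$.

Call a register *clean* if its value is in $\mathcal C$. At a time $j\in D'$, define the *cleaning command* for a register with value $y$ as follows. If $y\in\mathcal C$, it is 0. Otherwise, if some commands in $\{0,1\}^m$ at the remaining times of $D'$, including $j$, bring $y$ into $\mathcal C$, it is the first command of one fixed such sequence. If there is no such sequence, it is 0.

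This command depends only on $j$ and $y$, and it never moves a clean register. By (b) and induction, using it at all times of $D'$ makes the register clean.

*Step 3. Preparatory blocks.* For $V\subset\mathbb T^2$, let $G(V)$ be the union of its eight images under (3.1). Then $\lambda(G(V))\le8\lambda(V)$, and $w_j\in V$ implies $w_{j+1}\in G(V)$.

Fix $A'$ with $\lambda(A')=\varepsilon m^{-q}$. In a preparatory block beginning at time $t$, send the cleaning command to the first register at each $j\in D'$ for which $w_j\in G^{j-t}(A')$. This set has measure at most $8^\ell\varepsilon m^{-q}\le\varepsilon$.

If $w_t\in A'$, the register becomes clean. It then stays clean through the remaining preparatory blocks. By (3.2), the probability that $w_t\notin A'$ at the beginning of all $J$ blocks is at most $C'm^q/(J\varepsilon)\le C'q^{-1/2}$.

*Step 4. Working blocks.* In a working block, put $\Phi_u=j_u\log8-u\log m$. Call $u$ *safe* if $\Phi_v\le\Phi_u$ for all $v\ge u$. We count safe indices as in Pliss's lemma [17]. The sequence $\max_{v\ge u}\Phi_v$ decreases from $u$ to $u+1$ only if $u$ is safe, and then by at most $\log m$. Its total decrease is at least
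$$\Phi_1-\Phi_{4q}\ge(4q-1)\log m-\ell\log8\ge(3q-1)\log m.$$
So at most $q$ indices are unsafe. Call the safe indices $u\le2q$ *starting indices*. There are at least $q$ of them.

Fix $A$ with $\lambda(A)=\varepsilon$. For each word $b=(b_1,\dots,b_{u-1})$, $u\le 4q$, in the letters $0,e_1,\dots,e_m$, we define a Borel set $V(b)$ and partition it into Borel sets $V_1(b),\dots,V_m(b)$ of equal measure. The definition is recursive:

- If all letters of $b$ are 0, or $b$ is empty, then $V(b)=A$ when $u$ is a starting index, and $V(b)=\emptyset$ otherwise.
- $V(b,e_i)=G^{j_{u+1}-j_u}(V_i(b))$.
- If $b$ has a nonzero letter, then $V(b,0)=\emptyset$.

A nonempty $V(b)$ descends from the set $A$ at some starting index $v\le u$. Since $v$ is safe,

$$\lambda(V(b))\le\varepsilon\,8^{j_u-j_v}m^{-(u-v)}\le\varepsilon.\tag{3.10}$$

The two registers are *active* in alternate working blocks. At time $j_u$, the rule checks whether the active register has the form
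$$y+\sum_{v<u}a_{j_v}b_v,\qquad y\in\mathcal C,\quad b_v\in\{0,e_1,\dots,e_m\}.$$
By (a) and dissociation, there is at most one such representation. If there is one and $w_{j_u}\in V_i(b)$, the rule sends $e_i$ to the active register. In that case, if $u>2q$, it also sends the cleaning command to the other register. In all other cases it sends nothing. By (3.10), for each state the command is nonzero only on a set of measure at most $\varepsilon$.

Say that the block has a *hit* if $w_{j_u}\in A$ at some starting index $u$. By (3.2), this has probability at least $1-C'q^{-1/2}$.

Suppose the active register is clean when the block begins. Then the word read from it is always the word actually written. If there is no hit, neither register moves. If there is a hit, then by induction $w_{j_u}\in V(b)$ at the first hit and at every later time of $D$. Hence at least $2q$ commands are nonzero, and the other register is clean at the end of the block.

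*Step 5. Counting.* Suppose $w_t\in A'$ at the beginning of some preparatory block of the group. A clean inactive register never moves. Together with the last paragraph, this shows that at least one register is clean at the beginning of each working block.

Divide the working blocks into consecutive pairs. In each pair, at least one block begins with its active register clean. Indeed, if the first does not, then the other register is clean, stays clean, and is active in the second.

Call a pair *successful* if its group has a preparatory block beginning in $A'$ and both blocks of the pair have hits. This event depends only on the noise and has probability at least $1-3C'q^{-1/2}$. A successful pair contains at least $2q$ nonzero commands, whatever the values of the registers at time $n$.

The window contains at least $\delta N_n/(8\ell)$ pairs. By Markov's inequality, at least half of its pairs are successful with probability at least $1-6C'q^{-1/2}$. In that event,
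$$\sum_{j\in W_n}a_j1\{\kappa_j\ne0\}\ge\frac1{CN_n}\cdot2q\cdot\frac{\delta N_n}{16\ell}\ge\frac{\delta^2}{8C}.$$

Finally, carry out this construction with $\ell=4^k$ for all large $k$, on disjoint windows $W_{n_k}$. Then (3.3) holds because $\varepsilon\to0$. The failure probabilities are summable, so the Borel–Cantelli lemma gives (3.4). Q.E.D.

## 4. Examples

**4a. Some gain sequences.** Let $a_n=c(n+1)^{-\gamma}$, with $c>0$ and $0<\gamma\le1$. Then (A2.1) holds. For a nonzero $v\in\{0,\pm1\}^\ell$, the function
$$x\mapsto\sum_{i=1}^\ell v_i(1+ix)^{-\gamma}$$
is analytic at 0. Its Taylor coefficients are nonzero multiples of the sums $\sum_iv_ii^k$, and these do not all vanish, by the Vandermonde determinant. So it is nonzero at $x=1/n$ for all large $n$. Thus all late $\ell$-blocks are dissociated, $h=\log2$, and Theorem 9 applies.

Now let the gains satisfy (A2.1) and be constant on successive intervals whose lengths tend to infinity. Then $h_\ell=\ell^{-1}\log(\ell+1)$, so $h=0$ and Theorem 4 applies. This covers
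$$a_n=2^{-\lceil\log_2(n+1)\rceil}\qquad\text{and}\qquad a_n=\lceil\sqrt{n+1}\,\rceil^{-2}.$$
The same conclusion holds if the gains are affine in $n$ on such intervals, since then $\sigma(B)\le(\ell+1)^3$ for a block inside one interval. So strictly decreasing gains can have zero entropy.

**4b. One step of smoothing does not suffice for non-Markov noise.** Let the $B_n\in\{0,1\}$ be independent with $P\{B_n=1\}=\frac15$, and put $\xi_n=(B_n,B_{n+2})$. Take $X_0=0$, $a_n=1/(n+4)$, and

$$f(x,(b,b'))=\begin{cases}b',&x\le0,\\1-4b,&x>0.\end{cases}$$

The noise is 2-dependent, so it satisfies [1, A3.5]. Also $\xi_n$ is independent of $\xi_{n-1}$, so $E[f(x,\xi_n)\mid\xi_{n-1}]=\frac15$ for every $x$.

Suppose $X_n\le0<X_{n+1}$. Then $B_{n+2}=1$, $X_{n+1}\le a_n$ and $X_{n+2}\le a_n+a_{n+1}$. If $X_{n+2}$ is still positive, then
$$X_{n+3}\le a_n+a_{n+1}-3a_{n+2}\le0.$$
Hence $-\frac34\le X_n\le\frac12$ for all $n$.

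All hypotheses of [1, Theorem 8] hold. Its conclusion [1, A3.3] would give $Ef(X_n,\xi_n)\to\frac15$, and hence $EX_n\to\infty$, which is false. The gap is that [1, A3.3] conditions on $X_n$, which carries information about the recent noise, while [1, Theorem 7] does not. For quantized $f$, Theorem 2 is a valid substitute. The example also shows that the continuity in (A2.3) cannot be weakened to continuity of $\bar f$ in that theorem.

**4c. A unique invariant measure cannot replace mixing.** Let $w_j=w_0+j\sqrt2$ on the circle, with $w_0$ uniform. This chain is Feller and has a unique invariant measure. Take any gains satisfying (A2.1), and disjoint windows $W_{n_k}$ with $a_{n_k}\le k^{-2}$. For $j\in W_{n_k}$, put $\kappa_j(z,w)=1$ when
$$w-j\sqrt2\in\Big[\frac ik,\frac{i+1}k\Big)\pmod1,\qquad i=\lfloor k^2(t_j-z)\rfloor.$$
Put $\kappa_j=0$ in all other cases. Then $\varepsilon_j=1/k$ on $W_{n_k}$.

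While the command is 0, $t_j-Z_j$ increases in steps of at most $k^{-2}$, so the arcs are examined in turn. Once the arc containing $w_0$ is reached, $t_j-Z_j$ stops changing and the command stays 1. The sum in (3.4) is therefore at least $1/C-1/k$, and the rule is effective. By Lemma 7, without mixing the ODE limit can fail for every gain sequence satisfying (A2.1).

**4d. An adaptive quantizer with arbitrary cells.** Consider the quantizer of [1, Section 4b] without leakage or truncation, and write its multipliers as exponentials. For the logarithm $X_n$ of the scale, it takes the form
$$X_{n+1}=X_n+a\,b(\log|z_n|-X_n),$$
where $z_n$ is the signal and $b$ has finitely many values.

Let $z_n$ be a function of a stationary noise satisfying (A2.4a) or (A2.4b), and let its marginal law have a density. Translation is continuous in $L^1_{\rm loc}$, so (A2.3) holds for every finitely valued Borel $b$. By Corollary 5, the limits as $a\to0$ solve
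$$\dot x=E\,b(\log|z_0|-x).$$
Neither a transition density nor any regularity of the cells is needed.

## References

[1] H. J. Kushner, A. Shwartz, "An invariant measure approach to the convergence of stochastic approximations with state dependent noise", Report LCDS 82-15, Brown University, 1982. Journal version: SIAM J. Control Optim., 22, 1984, pp. 13–27.

[2] H. J. Kushner, D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer, 1978.

[3] A. Benveniste, M. Métivier, P. Priouret, *Adaptive Algorithms and Stochastic Approximations*, Springer, 1990.

[4] H. J. Kushner, G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed., Springer, 2003.

[5] G. Fort, E. Moulines, A. Schreck, M. Vihola, "Convergence of Markovian stochastic approximation with discontinuous dynamics", SIAM J. Control Optim., 54, 2016, pp. 866–893.

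[6] H. N. Chau, C. Kumar, M. Rásonyi, S. Sabanis, "On fixed gain recursive estimators with discontinuity in the parameters", ESAIM Probab. Stat., 23, 2019, pp. 217–244.

[7] V. S. Borkar, "Stochastic approximation in non-markovian environments revisited", arXiv:2603.21091, 2026.

[8] A. D. Kara, "Reinforcement learning with function approximation for non-Markov processes", arXiv:2601.00151, 2026.

[9] C. K. Lauand, S. Meyn, "Revisiting step-size assumptions in stochastic approximation", arXiv:2405.17834, 2024.

[10] G. Pisier, "Grothendieck's theorem, past and present", Bull. Amer. Math. Soc., 49, 2012, pp. 237–323.

[11] H. Dehling, W. Philipp, "Almost sure invariance principles for weakly dependent vector-valued random variables", Ann. Probab., 10, 1982, pp. 689–701.

[12] M. Ajtai, J. Komlós, E. Szemerédi, "Deterministic simulation in LOGSPACE", Proc. 19th ACM Symposium on Theory of Computing, 1987, pp. 132–140.

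[13] O. Gabber, Z. Galil, "Explicit constructions of linear-sized superconcentrators", J. Comput. System Sci., 22, 1981, pp. 407–420.

[14] S. Tatikonda, S. Mitter, "Control under communication constraints", IEEE Trans. Automatic Control, 49, 2004, pp. 1056–1068.

[15] R. L. Rivest, A. Shamir, "How to reuse a 'write-once' memory", Information and Control, 55, 1982, pp. 1–19.

[16] P. Erdős, L. Lovász, "Problems and results on 3-chromatic hypergraphs and some related questions", in *Infinite and Finite Sets*, North-Holland, 1975, pp. 609–627.

[17] V. A. Pliss, "On a conjecture of Smale", Differentsial'nye Uravneniya, 8, 1972, pp. 268–282.
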